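# Bias and bootstrap accuracy for wandering quarter sampling with independent steps

Claude

*Autonomous unpublished manuscript*

Hall, Melville and Welsh (2001) outlined a proof, based on Edgeworth expansions, that their bootstrap for the intensity of a Poisson process is second-order accurate. We give a short and complete proof in the same setting: the steps of the sampling chain are independent, the intensity and the cone semi-angle $\theta\in(0,\pi/2)$ are fixed, and the length $w$ of the region increases. The proof covers all three of their estimators and both of their pivots, in total variation and in coverage. A geometric series and one residue show that the distribution of the standardized estimator is a smooth function of $w^{-1/2}$, up to an exponentially small error. Bootstrap accuracy then follows from a bound on one derivative. The same argument gives the bias, conditional on at least two steps being taken, to within $O(w^{-2})$. It shows that the published bias constants are incorrect: the number of steps $N$ should be adjusted to $N-1$ rather than $N-\frac32$.

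*Keywords:* bias correction; confidence interval; Fourier inversion; intensity estimation; parametric bootstrap; renewal process; wandering quarter sampling

## 1. Introduction

In wandering quarter sampling (Catana 1963) an observer crosses a region by moving repeatedly to the nearest object within a cone of fixed orientation. The intensity of the objects is estimated from the step lengths. If the region has finite length $w$, the number $N$ of steps is random and depends on those lengths. Hall, Melville and Welsh (2001), referred to below as HMW, stated two theorems for this case. Their Theorem 4.1 gives the biases of three estimators. Their Theorem 4.2 asserts that a parametric bootstrap, applied after a fourth-root standardization, has distributional and coverage errors of order $w^{-1}$.

The argument outlined by HMW has three stages. It starts from a non-uniform local Edgeworth expansion for a bivariate sum of $n$ terms (Bhattacharya and Rao 1976). That expansion is then transferred to a nonlinear statistic of a random number of terms. Finally, coverage is treated by adapting the quantile expansions of Hall (1992, Chapter 3). The second stage is laborious when written out. Malinovskii (2024) reviews the truncations, Riemann sums and remainder estimates that it requires even for a linear statistic. Local theorems for compound renewal processes under exponential moment conditions are likewise obtained by summing approximations for fixed $n$; see Borovkov and Mogulskii (2018).

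In this paper we sum over $n$ exactly, before making any approximation. In the transform domain the sum is geometric, and a single pole determines the density. The resulting formula is visibly smooth in $w^{-1/2}$, and for the bootstrap there is no need to expand it. The bootstrap merely perturbs this parameter by $O_p(w^{-1})$, so the mean value theorem gives both distributional and coverage accuracy. No central limit theorem, renewal theorem, or Edgeworth or Cornish–Fisher expansion is used. The tools are Chernoff's inequality, the implicit function and residue theorems, and basic properties of the Fourier transform.

Several ingredients are familiar. Finding the density of an estimator by inverting a tilted transform of its estimating function is the method of Daniels (1954, 1983), and our rescaling of the integral is the usual one in Laplace's method. Isolating a pole to obtain an exponentially small remainder is classical in renewal theory (Stone 1965; Dombry and Rabehasaina 2017). Studying coverage through the near-uniformity of a bootstrap probability follows Beran (1987). To identify a bias constant we use a known exchangeability identity for stopped sample means; Glynn and Heidelberger (1990) discuss it and derive bias expansions for functions of such means. Our contribution is to combine these ideas into one argument which replaces all three stages above.

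Section 2 describes the estimators and reduces them to a single equation. Section 3 states the results, namely Theorem 4.2 of HMW in full and a corrected form of their Theorem 4.1. Section 4 compares the bias formulae with published simulations. The remaining proofs are in the Appendix.

## 2. Methodology

### 2.1. Estimators

We use the model of HMW, Sections 2.1 and 4. Fix the intensity $\lambda>0$ and the semi-angle $\theta\in(0,\pi/2)$. The $i$th step has length $X_i=(Z_i/\lambda\theta)^{1/2}$ and direction $\Theta_i$, where $Z_i$ is standard exponential, $\Theta_i$ is uniform on $[-\theta,\theta]$, and all these variables are independent. We observe the first $N$ steps, where
$$N=\max\Big\{n\ge 0:\sum_{i\le n}X_i\cos\Theta_i\le w\Big\}.$$
For $\theta\le\pi/4$ the steps through a planar Poisson process have exactly this distribution. A wider cone may overlap ground already searched, and independence is then a modelling assumption. All our results refer to the independent-step model.

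For $0\le k<2$, put
$$\hat\lambda_k=(N-k)\Big/\Big(\theta\sum_{i\le N}X_i^2\Big).$$
The simple and adjusted estimators of HMW are $\hat\lambda_{\rm simp}=\hat\lambda_0$ and $\hat\lambda_{\rm adj}=\hat\lambda_{3/2}$. Their third estimator, $\hat\lambda_{\rm ML}$, maximizes the likelihood, which is displayed below. We write $\hat\Lambda$ for any of $\hat\lambda_k$ and $\hat\lambda_{\rm ML}$. So that all of them are defined and positive, we condition on $N\ge2$, indicating this by $P'$ and $E'$. The excluded event has exponentially small probability.

### 2.2. Properties of estimators

Define
$$m=E(Z_1^{1/2}\cos\Theta_1),\qquad \mu=E(X_1\cos\Theta_1)=m(\lambda\theta)^{-1/2},\qquad \nu=w/\mu .$$
In units of $\mu$, the forward displacements are $V_i=Z_i^{1/2}\cos\Theta_i/m$, and they have mean 1. Let $(V,Z,\Theta)$ denote a generic step, and put
$$S_n=\sum_{i\le n}V_i,\qquad \Gamma_n=\sum_{i\le n}Z_i,\qquad D=\nu-S_N,\qquad H(b)=E\exp(-bm^2\sec^2\Theta).$$
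Then $P(V>a)=H(a^2)\le\exp(-m^2a^2)$ for $a\geq 0$. Up to an additive constant, the log-likelihood at intensity $y\lambda$ is
$$N\log y-y\Gamma_N+\log H(yD^2).$$
Hence in every case the ratio $L=\hat\Lambda/\lambda$ solves
$$L\,\Gamma_N+J(LD^2)=N,\tag{2.1}$$
where $J\equiv k$ for $\hat\lambda_k$, and $J(b)=-bH'(b)/H(b)$ for $\hat\lambda_{\rm ML}$.

The function $J$ is smooth, non-negative and non-decreasing, $J(0)<2$, and $J$ and each of its derivatives are $O(1+b)$. Only the likelihood case needs checking. The bounds hold because $|H^{(j)}|\le C_jH$. For monotonicity, note that $2J(a^2)/a$ is the hazard rate of $V$ at $a$. The vector $Z^{1/2}(\cos\Theta,\sin\Theta)$ has a Gaussian density restricted to a cone, so $mV$ has density proportional to
$$e^{-x^2}\int_0^{x\tan\theta}e^{-s^2}\,ds,\qquad x>0.$$
This is log-concave, and therefore the hazard rate is non-decreasing.

It follows that (2.1) has a unique positive root when $N\ge2$. The distribution of that root depends on $(\lambda,w)$ only through $\nu$. The hazard rate formula also gives
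$$\bar J\equiv\int_0^\infty J(a^2)H(a^2)\,da=\begin{cases}k\,E(V)=k&\text{for }\hat\lambda_k,\\[2pt] \tfrac12E(V)=\tfrac12&\text{for }\hat\lambda_{\rm ML}.\end{cases}\tag{2.2}$$

### 2.3. Bootstrap confidence intervals

The two pivots of HMW are $\hat\Lambda^{1/4}-\lambda^{1/4}$ and $\hat\Lambda\lambda^{-3/4}-\lambda^{1/4}$. They and their bootstrap versions are the cases $\rho=\frac14$ and $\rho=1$ of
$$T=\lambda^{1/4}(L^\rho-1),\qquad T^*=\hat\Lambda^{1/4}\{\hat\Lambda_0(\hat v)^\rho-1\},\qquad \hat v=\hat\Lambda^{1/2}w .$$
Here $\hat\Lambda_0(v)$ is the estimator computed from an independent chain with unit intensity in a region of length $v$, again conditioned to have at least two steps. Writing $\mathcal X$ for the data, we let $\hat t(\alpha)$ be a solution of
$$P\{T^*\le \hat t(\alpha)\mid\mathcal X\}=\alpha .$$
A solution exists because the distributions are continuous (see Section A.3). Confidence limits are found by solving $T\le\hat t(\alpha)$ for $\lambda$.

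Put $\epsilon=\nu^{-1/2}$, and let $Q_\epsilon$ be the distribution under $P'$ of
$$Y=(L^\rho-1)/(\rho\epsilon).$$
Since $\nu$ is proportional to $\lambda^{1/2}w$, the value of $\epsilon$ for the bootstrap chain is
$$\hat\epsilon=\epsilon L^{-1/4}.\tag{2.3}$$
Thus $\rho\hat\Lambda^{1/4}\hat\epsilon=\rho\lambda^{1/4}\epsilon$. After division by this common constant, $T$ becomes $Y$, and the conditional distribution of $T^*$ becomes $Q_{\hat\epsilon}$. The problem is therefore to compare $Q_{\hat\epsilon}$ with $Q_\epsilon$.

## 3. Theoretical properties

Throughout, the model is that of Section 2.1, with $\lambda>0$ and $\theta\in(0,\pi/2)$ fixed. The estimator is $\hat\lambda_{\rm ML}$, or $\hat\lambda_k$ for a fixed $k\in[0,2)$, and $\rho$ is $\frac14$ or $1$. We write $\phi$ for the standard normal density, and $c,C,C_j$ for positive constants not depending on $\nu$.

**Proposition 3.1.** *There are real functions $g_\epsilon(x)$, infinitely differentiable in $\epsilon\in[-1,1]$ and vanishing when $|\epsilon x|>\frac12$, such that*
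$$\sup_A\Big|Q_\epsilon(A)-\int_Ag_\epsilon(x)\,dx\Big|\le Ce^{-c/\epsilon^2}\qquad(0<\epsilon\le1),\tag{3.1}$$
$$|\partial_\epsilon^{\,j}g_\epsilon(x)|\le C_je^{-x^2/8}\qquad(j\ge0),\tag{3.2}$$
*where $A$ ranges over all measurable sets. Moreover, $g_{-\epsilon}(x)=g_\epsilon(-x)$, $g_0=\phi$, and $\partial_\epsilon g_\epsilon(x)|_{\epsilon=0}+\bar Jx\phi(x)$ does not depend on the choice of estimator.*

The last sentence of the proposition is needed only for the bias.

**Theorem 3.2.** *Under the above conditions, as $w\to\infty$,*
$$E'(\hat\Lambda)=\lambda+(1-\bar J)\,\mu\lambda w^{-1}+O(w^{-2}).\tag{3.3}$$
*The coefficient $1-\bar J$ equals $1$, $-\frac12$ and $\frac12$ for $\hat\lambda_{\rm simp}$, $\hat\lambda_{\rm adj}$ and $\hat\lambda_{\rm ML}$, respectively. The estimator $\hat\lambda_1$ has bias $O(w^{-2})$.*

Theorem 4.1 of HMW gives instead the coefficients $\frac32$, $0$ and $\frac32-\tau$. With the scaling used in their Section A.4, $\tau$ is the mean of $J(D^2)$ under the limiting density $H(a^2)$ of $D$, and so equals $\frac12$ by (2.2). Each published coefficient is therefore too large by $\frac12$.

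The discrepancy can be traced to their Section A.2, where $E'\{(N-\nu)\sum_{i\le N}(Z_i-1)\}$ is taken to be bounded. To first order, $N-\nu$ is $-\sum_{i\le\nu}(V_i-1)$, and $\operatorname{cov}(V,Z)=\frac12$, so this expectation is about $-\nu/2$. Our proof does not rely on this diagnosis.

The bootstrap theorem holds as HMW stated it.

**Theorem 3.3.** *Under the above conditions, as $w\to\infty$,*
$$E'\sup_A\big|P(T^*\in A\mid\mathcal X)-P'(T\in A)\big|=O(w^{-1}),\tag{3.4}$$
$$\sup_{0<\alpha<1}\big|P'\{T\le\hat t(\alpha)\}-\alpha\big|=O(w^{-1}),\tag{3.5}$$
*where $A$ ranges over all measurable sets.*

By Markov's inequality, (3.4) implies the $O_p(w^{-1})$ statements (4.4) and (4.5) of HMW. Result (3.5) is their (4.6) and (4.7).

## 4. Empirical comparison

Table 1 of HMW reports simulated means for $\lambda=2$, with standard errors of about $0.02$. The table below sets them beside the two bias formulae. We have used the reported average value of $N$ in place of $\nu$, namely $9.88$ for $\theta=\pi/8$ and $15.40$ for $\theta=\pi/4$.

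| $\theta$ | Estimator | Simulated mean | Formula (3.3) | HMW, Theorem 4.1 |
|---|---|---|---|---|
| $\pi/8$ | $\hat\lambda_{\rm simp}$ | 2.20 | 2.20 | 2.30 |
| | $\hat\lambda_{\rm adj}$ | 1.87 | 1.90 | 2.00 |
| | $\hat\lambda_{\rm ML}$ | 2.08 | 2.10 | 2.20 |
| $\pi/4$ | $\hat\lambda_{\rm simp}$ | 2.15 | 2.13 | 2.19 |
| | $\hat\lambda_{\rm adj}$ | 1.93 | 1.94 | 2.00 |
| | $\hat\lambda_{\rm ML}$ | 2.09 | 2.06 | 2.13 |

Formula (3.3) is the closer in each row. For the two wider cones in that study the simulated means lie below both formulae. In those cases the steps through a planar process do not follow the independent-step model exactly.

## Appendix: Proofs

### A.1. A tail bound

Call a quantity *negligible* if it is $O(e^{-c\nu})$ for some $c>0$. We first show that, for each $\delta\in(0,1)$,
$$P(N\le2)\quad\text{and}\quad P'(|L-1|>\delta)\quad\text{are negligible.}\tag{A.1}$$
Take a small $\gamma>0$ and put $n_\pm=\lfloor(1\pm\gamma)\nu\rfloor$. By Chernoff's inequality and the Gaussian tail of $V$, outside an event of negligible probability we have
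$$S_{n_-}\le\nu<S_{n_+},\qquad|\Gamma_{n_\pm}-\nu|\le2\gamma\nu,\qquad\max_{i\le n_+}V_i^2\le\gamma\nu .$$
Then $n_-\le N<n_+$ and $D^2\le V_{N+1}^2\le\gamma\nu$. Consequently, uniformly in $0<y\le2$,
$$y\Gamma_N+J(yD^2)-N=(y-1)\nu+O(\gamma\nu+1).$$
For small $\gamma$ and large $\nu$ this changes sign between $y=1-\delta$ and $y=1+\delta$, which proves (A.1).

### A.2. The transform of one step

Let $y=y(z)=(1+\rho z)^{1/\rho}$, so that $L=y(\epsilon Y)$. For $u=(z,t)\in\mathbb R^2$ with $|z|$ small, and for complex $\zeta$, define
$$\eta=it-z,\qquad\psi(\zeta,u)=E\exp\{\eta(yZ-1)-\zeta V\}.$$
This function is smooth, and entire in $\zeta$. The real part of $\eta$ has been chosen so that $\eta z+\frac12\eta^2=-\frac12|u|^2$. Since $E(yZ-1)=z+O(z^2)$ and $E(yZ-1)^2=1+O(|z|)$, we have near the origin
$$\psi(\zeta,u)=1-\zeta-\tfrac12|u|^2+O(|\zeta|^2+|\zeta||u|+|u|^3).\tag{A.2}$$

The density of $(V,Z)$ at $(s,\xi)$ is
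$$m\theta^{-1}e^{-\xi}(\xi-m^2s^2)^{-1/2},\qquad \xi^{1/2}\cos\theta<ms<\xi^{1/2}.$$
The integral of $(\xi-m^2s^2)^{-3/4}$ over this range of $s$ is $C\xi^{-1/4}$. So the density lies in $L^1\cap L^{3/2}$, even after multiplication by $e^{\xi/2}$. For $|\operatorname{Re}\zeta|\le1$ and small $|z|$, the exponential defining $\psi$ has modulus at most $Ce^{Z/2}$. The Hausdorff–Young inequality, which says that the Fourier transform is bounded from $L^{3/2}(\mathbb R^2)$ to $L^3(\mathbb R^2)$, and the Riemann–Lebesgue lemma now give
$$\iint|\psi|^3\,d(\operatorname{Im}\zeta)\,dt\le C,\qquad\psi\to0\ \text{ as }\ |\operatorname{Im}\zeta|+|t|\to\infty .\tag{A.3}$$
Both statements are uniform in such $\operatorname{Re}\zeta$ and $z$, the second because the tilted densities form a compact subset of $L^1$.

When $\operatorname{Re}\zeta=z=0$, $\psi$ is the characteristic function of a planar density, so $|\psi|<1$ except at the origin. By (A.3) and compactness, for each $\gamma>0$ there is $c>0$ such that
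$$|\psi|\le1-c\quad\text{if}\quad|\operatorname{Im}\zeta|+|t|\ge\gamma\ \text{ and }\ |\operatorname{Re}\zeta|,|z|\le c.\tag{A.4}$$

We may therefore choose constants in the following order.

(i) Apply the implicit function theorem near $\zeta=0$, and (A.4) away from it. This gives $r,\delta\in(0,\frac12)$ such that, for $|z|,|t|\le\delta$, the function $1-\psi$ has exactly one zero $\kappa(u)$ in the strip $|\operatorname{Re}\zeta|\le r$. The zero is simple and is smooth in $u$. By (A.2), after reducing $\delta$,
$$\kappa(u)=-\tfrac12|u|^2+O(|u|^3),\qquad-\tfrac12r\le\operatorname{Re}\kappa(u)\le-\tfrac14|u|^2 .\tag{A.5}$$

(ii) Apply (A.4) with $\gamma=\delta$. This gives $\sigma\in(0,r]$ and $z_0\in(0,\delta]$ such that $|\psi|\le1-c$ when $|t|\ge\delta$, $|\operatorname{Re}\zeta|\le\sigma$ and $|z|\le z_0$.

(iii) On the line $\operatorname{Re}\zeta=\sigma$ we have $|\psi|\le\psi\{\sigma,(z,0)\}$, which tends to $E(e^{-\sigma V})<1$ as $z\to0$. Reduce $z_0$ so that $|\psi|\le1-c$ on this line, for all $t$ and all $|z|\le z_0$.

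### A.3. Derivation of Proposition 3.1

*An exact formula.* Let $q_n$ be the density of $(S_n,\Gamma_n)$, extended by zero to the whole plane. On the event $N=n$, the pair $(D,\Gamma_n)$ has density $q_n(\nu-a,\xi)H(a^2)$ at $(a,\xi)$, for $a>0$. For fixed $a$, use (2.1) to change variable from $\xi=\{n-J(ya^2)\}/y$ to $y$. Writing $K(b)=bJ'(b)-J(b)$, we find that on the event $N=n\ge2$ the density of $L$ is
$$y^{-2}\int_0^\infty\{n+K(ya^2)\}\;q_n\Big(\nu-a,\frac{n-J(ya^2)}y\Big)H(a^2)\,da.\tag{A.6}$$
In particular, $Q_\epsilon$ is continuous for every $\epsilon>0$.

Let $|z|\le z_0$ and $y=y(z)$. The pair $(S_n,y\Gamma_n-n)$ has transform $\psi^n$, which is integrable for $n\ge3$ by (A.3). Fourier inversion gives, for the continuous version of $q_n$,
$$y^{-1}q_n\Big(s,\frac{n+x}y\Big)=\frac1{4\pi^2i}\int_{\mathbb R}\int_{\operatorname{Re}\zeta=\sigma}\psi^ne^{\zeta s-\eta x}\,d\zeta\,dt .$$
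We substitute this into (A.6) and multiply by $y'(z)$. The integrals over $a$ that appear are
$$I_j(\zeta,u)=\frac{y'(z)}{y}\int_0^\infty K(ya^2)^j\exp\{\eta J(ya^2)-\zeta a\}H(a^2)\,da,\qquad j=0,1 .$$
Recall that $H(a^2)\le\exp(-m^2a^2)$, while $J$ and its derivatives grow at most linearly. So, if $z_0$ is small enough, each $I_j$ is smooth, entire in $\zeta$, and bounded for $|\operatorname{Re}\zeta|\le1$.

Now sum over $n$; the interchanges are justified by (iii) and (A.3). On the event $N\ge3$, the density of $\epsilon Y$ at $z$ is
$$p(z)=\frac1{4\pi^2i}\int_{\mathbb R}\int_{\operatorname{Re}\zeta=\sigma}e^{\nu\zeta}\,\Psi(\zeta,u)\,d\zeta\,dt,$$
where
$$\Psi=\sum_{n\ge3}(nI_0+I_1)\psi^n=\psi^3\Big\{\frac{I_0}{(1-\psi)^2}+\frac{2I_0+I_1}{1-\psi}\Big\}.$$
Note that $\Psi$ does not involve $\nu$.

*The residue.* Move the inner line of integration to $\operatorname{Re}\zeta=-\sigma$ if $|t|>\delta$, and to $\operatorname{Re}\zeta=-r$ if $|t|\le\delta$. By (A.3), the horizontal connecting segments contribute nothing in the limit, and the line integrals converge for almost every $t$. On the new lines $1-\psi$ is bounded away from zero, by (i), (ii) and (A.3). There $|\Psi|\le C|\psi|^3$, so the new double integral is $O(e^{-\sigma\nu})$.

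The only pole crossed is $\kappa(u)$, for $|t|\le\delta$, and its order is at most two. Let $B_0(u)$ and $B_1(u)$ be the coefficients of $(\zeta-\kappa)^{-2}$ and $(\zeta-\kappa)^{-1}$ in the Laurent series of $\Psi$. They are smooth because the zero $\kappa(u)$ is simple and smooth, and
$$B_0(u)=I_0\big/(\partial_\zeta\psi)^2\quad\text{evaluated at }\zeta=\kappa(u).\tag{A.7}$$
The residue of $e^{\nu\zeta}\Psi$ is $(\nu B_0+B_1)e^{\nu\kappa}$.

Let $h(u)$ be a smooth real function, supported in $|u|<z_0$ and equal to 1 near the origin. By (A.5), multiplying the residue by $h$ changes it negligibly. Hence, uniformly in $|z|\le z_0$,
$$p(z)=\frac1{2\pi}\int h(u)\{\nu B_0(u)+B_1(u)\}e^{\nu\kappa(u)}\,dt+O(e^{-c\nu}).\tag{A.8}$$

*Rescaling.* With $u$ now denoting $(x,t)$, define
$$g_\epsilon(x)=\frac1{2\pi}\operatorname{Re}\int h(\epsilon u)\{B_0(\epsilon u)+\epsilon^2B_1(\epsilon u)\}\exp\{\epsilon^{-2}\kappa(\epsilon u)\}\,dt .\tag{A.9}$$
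This vanishes for $|\epsilon x|\ge z_0$. By (A.8), its $L^1$ distance from $\epsilon p(\epsilon x)$ on the set $|\epsilon x|\le z_0$ is negligible. By (A.1), so are $P(N\le2)$ and $P'(|\epsilon Y|>z_0)$. This proves (3.1).

Taylor's formula, with $\kappa''$ the Hessian matrix, gives
$$\epsilon^{-2}\kappa(\epsilon u)=\int_0^1(1-s)\,u^{\mathsf T}\kappa''(s\epsilon u)\,u\,ds .$$
So the exponent in (A.9) extends smoothly through $\epsilon=0$, where it equals $-\frac12|u|^2$. On the support of $h(\epsilon u)$ its real part is at most $-\frac14|u|^2$, and its $j$th derivative in $\epsilon$ is $O(|u|^{j+2})$. Every $\epsilon$-derivative of the integrand is therefore bounded by a polynomial in $|u|$ times $e^{-|u|^2/4}$. This proves (3.2).

The integrand is unchanged when $(\epsilon,u)$ is replaced by $(-\epsilon,-u)$, so $g_{-\epsilon}(x)=g_\epsilon(-x)$. Also $B_0(0)=E(V)=1$, so $g_0=\phi$. Finally, $\kappa$ does not involve $J$, and by (A.7), $J$ enters $B_0$ only through the factor
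$$\int_0^\infty\exp\{\eta J(ya^2)-\kappa a\}H(a^2)\,da=1+(it-z)\bar J+O(z^2+t^2).$$
The part of $\partial_\epsilon g_\epsilon(x)|_{\epsilon=0}$ that depends on the estimator is thus
$$\frac{\bar J}{2\pi}\operatorname{Re}\int(it-x)e^{-(x^2+t^2)/2}\,dt=-\bar Jx\phi(x).\qquad\square$$

### A.4. Derivation of (3.3)

Take $\rho=1$, so that $L=1+\epsilon Y$. Put $\mathcal G=\{N\ge2,\ |L-1|\le\frac12\}$, and recall from (A.1) that $P(\mathcal G^c)$ is negligible.

When $N\ge2$ we have $L\le N/\Gamma_2$. Here $E(\Gamma_2^{-3/2})<\infty$, and $E(N^6)=O(\nu^6)$ because $P(N\ge n)\le e^\nu\{E(e^{-V})\}^n$. Hölder's inequality, with exponents $\frac32,6,6$, shows that $E'(L;\mathcal G^c)$ is negligible. Hence, by (3.1),
$$E'(L)-1=\epsilon M(\epsilon)+O(e^{-c\nu}),\qquad M(\epsilon)=\int xg_\epsilon(x)\,dx .$$
By Proposition 3.1, $M$ is smooth and odd, and $M'(0)=\beta-\bar J$ for a constant $\beta$ common to all the estimators. Therefore
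$$E'(L)=1+(\beta-\bar J)\epsilon^2+O(\epsilon^4).$$

To find $\beta$, take $J\equiv0$, so that $L^{-1}=\Gamma_N/N$. The event $\mathcal G\cap\{N=n\}$ is invariant under permutations of the first $n$ steps. Summing over $n$ and applying the Cauchy–Schwarz inequality on $\mathcal G^c$, we obtain
$$E(L^{-1};\mathcal G)=E(Z_1;\mathcal G)=1+O(e^{-c\nu}).$$
Now take expectations over $\mathcal G$ in the identity $L+L^{-1}-2=\epsilon^2Y^2/L$. Using (3.1), (3.2) and $g_0=\phi$, we find that
$$E'(L)-1=\epsilon^2\int\frac{x^2g_\epsilon(x)}{1+\epsilon x}\,dx+O(e^{-c\nu})=\epsilon^2+O(\epsilon^3).$$
So $\beta=1$. Since $\epsilon^2=\mu/w$, this proves (3.3). $\square$

### A.5. Derivation of (3.4) and (3.5)

Let $\mathcal G$ be as above and let $\nu$ be large. On $\mathcal G$, (2.3) gives $\hat\epsilon\le2\epsilon\le 1$ and $|\hat\epsilon-\epsilon|\le C\epsilon^2|Y|$. Apply (3.1) at $\epsilon$ and at $\hat\epsilon$, and then (3.2) with $j=1$. On $\mathcal G$, simultaneously for all $A$,
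$$|Q_{\hat\epsilon}(A)-Q_\epsilon(A)|\le\frac C\nu\,|Y|\int_Ae^{-x^2/8}\,dx+Ce^{-c\nu}.\tag{A.10}$$
Since $|Y|\le C\nu^{1/2}$ on $\mathcal G$, (3.1) and (3.2) give $E'(|Y|;\mathcal G)=O(1)$. As $P'(\mathcal G^c)$ is negligible, (3.4) follows.

Let $F_\epsilon$ be the distribution function of $Q_\epsilon$. It is continuous, so $U=F_\epsilon(Y)$ is exactly uniform under $P'$. In (A.10), take $A=(Y,\infty)$ if $Y\ge0$, and $A=(-\infty,Y]$ otherwise. In either case $|Y|\int_Ae^{-x^2/8}\,dx\le4$, and so
$$|F_{\hat\epsilon}(Y)-U|\le C/\nu\quad\text{on }\mathcal G .$$
By Section 2.3, the event $T\le\hat t(\alpha)$ has the form $Y\le\hat q$, where $F_{\hat\epsilon}(\hat q)=\alpha$. Hence, on $\mathcal G$,
$$U<\alpha-C/\nu\ \Longrightarrow\ T\le\hat t(\alpha)\ \Longrightarrow\ U\le\alpha+C/\nu .$$
It follows that, for every $\alpha\in(0,1)$,
$$|P'\{T\le\hat t(\alpha)\}-\alpha|\le C/\nu+P'(\mathcal G^c),$$
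which proves (3.5). $\square$
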